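\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf Ultrahigh dimensional screening of counts:\\ why the wrong variables help}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\footnotesize
\noindent Iterated sure independence screening (ISIS) ranks each feature by the
likelihood attained when it is added to the variables already recruited. Its
success is usually credited to the important variables found in earlier
iterations. We ask whether an iteration that finds no important variable can be
of any use, and show that in Poisson regression it can be decisive. Take
independent Gaussian features and $s$ nonzero coefficients of constant size,
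and condition on $k$ inactive variables. If $k=o(s)$, no active variable is
recruited, even when $n$ is an arbitrarily large power of $s$. If
$Cs\log p\,\log^2(n/k)\le k\le cn$, all active variables are ranked first.
Conditioning on noise thus makes likelihood screening succeed with
$O(s\log p)$ observations, with no factor exponential in the signal variance.
For $n^2\le p\le n^{4-\epsilon}$ we prove that ISIS itself works in this way:
its first iteration finds none of the active variables and its second finds all
of them. If also $p\ge n^{5/2}$, the cheaper version that holds the earlier
coefficients fixed continues to find none. The proofs rest on Gaussian
isoperimetry for convex cones and on an interpolation property of random
subspaces.

\medskip
\noindent{\bf Mathematics Subject Classification:} 62J12, 62F07, 60D05.

\noindent{\bf Keywords and Phrases:} Conditional utility, feature screening,
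Gaussian isoperimetry, Poisson regression, variable selection.
\end{abstract}

\section{Introduction}

Data sets in which the candidate predictors far outnumber the observations are
commonly analysed in two stages. A quick ranking discards most of the
predictors, and a penalized fit chooses among the rest. Fan and Lv (2008) gave
this practice a foundation in the linear model, under the name sure
independence screening (SIS). Fan, Samworth and Wu (2008) extended its iterated
form, ISIS, to general likelihoods. Their procedure ranks a feature by the
likelihood attained when it is added to the current model and all coefficients
are refitted. They also describe a cheaper version, in which the current fit is
kept as an offset.

The accepted reason for iterating is that important variables, once found,
uncover others. Existing theory is consistent with this view. Fan and Song
(2010) establish sure screening for marginal likelihoods in generalized linear
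models by comparing sample utilities with population ones. They require a
light-tailed response and, to control the model size, a linear predictor of
bounded variance. Barut, Fan and Verhasselt (2016) extend the approach to
conditioning on a given set of variables. Zhang, Jiang and Lan (2018) prove
sure screening results for ISIS in linear models, with the same bounds for the
refitted and offset versions.

Iteration also helps when no variable is hidden. In Table~4 of Fan, Samworth
and Wu (2008), which concerns Poisson regression with independent Gaussian
features, SIS retains all the important variables in 76\% of the runs and ISIS
does so in every run. This suggests a question. Can the first iteration help
the second even if \emph{every} variable it recruits is irrelevant? At the
population level it cannot. Independent inactive variables receive zero
coefficients in every population fit, so conditioning on them leaves all
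utilities unchanged.

We show that in the sample it can make the difference between complete failure
and complete success. In the model of that table, with $s$ active variables
whose coefficients are of constant size, the results are as follows.
\begin{enumerate}
\item {\bf Conditioning on noise}: Up to logarithmic factors, $s$ inactive
conditioning variables are necessary and sufficient for sure screening
(Theorems~\ref{th:many} and~\ref{th:few}). Marginal screening fails at every
sample size polynomial in $s$. With enough inactive variables in the model,
$n$ of order $s\log p$ suffices. This is the order that suffices for
correlation ranking in the linear model (Fletcher, Rangan and Goyal, 2009).
\item {\bf ISIS}: The inactive variables that ISIS selects from the same data
serve the same purpose. It has the sure screening property from its second
iteration onwards, although its first recruits no active variable
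(Theorem~\ref{th:isis}).
\item {\bf Refitting}: The offset version does not share this property. It
recruits no active variable at later iterations either
(Theorem~\ref{th:offset}).
\end{enumerate}

The mechanism is as follows. When the linear predictor has large variance, a
few counts dominate the likelihood, as in the random energy model of Derrida
(1981). A model with $k$ inactive variables can absorb arbitrary errors at the
largest counts, for a number of counts proportional to $k$. The comparison
between candidates then involves about $k$ observations.

That nuisance coefficients alter the effective behaviour of a fit is known from
El Karoui et al.\ (2013) for robust regression, and from Kobak, Lomond and
Sanchez (2020) for least squares with added random predictors. Our
Lemma~\ref{le:interp} is a variant of the theorem of Kashin (1977) and Garnaev
and Gluskin (1984) on random subspaces. Lemma~\ref{le:badfit} is related to the
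face counts for Gaussian polytopes in Donoho and Tanner (2009). We emphasize
that screening can also be carried out after transforming the response; see
Neykov, Liu and Cai (2016) for rates of order $s\log p$ in single index models.
Our subject is what the likelihood procedure achieves without such help.

Section~2 describes the procedures and a geometric way of comparing utilities.
Section~3 treats conditioning sets that are independent of the data, and
Section~4 treats ISIS.

\section{ISIS methodology in the log-linear model}

Let the $n\times p$ design matrix $\mathbf X$ have independent $N(0,1)$
entries, with rows $\mathbf x_i^T$ and columns $X_j\in\R^n$. Given $\mathbf X$,
the responses $Y_i$ are independent Poisson variables with means
$\mu_i=\exp(\beta_0+\mathbf x_i^T\beta)$. The intercept is fixed, while
$p\ge n$ and $\beta$ depend on $n$. Put
\[
\cA=\{j:\beta_j\ne0\},\quad s=|\cA|,\quad \sigma=\|\beta\|,\quad
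Z=\mathbf X\beta/\sigma,\quad \eta^*=\beta_0\one+\sigma Z .
\]
Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. We
write $\gamma$ for the standard Gaussian law on $\R^n$, $\bar\Phi$ for the
standard normal tail, and ``whp'' for ``with probability tending to one''.
Inequalities are asserted for large $n$, and $c,C$ denote positive constants.

Given $(Z,Y)$, the inactive columns are independent with law $\gamma$, and are
independent of the active ones. Each active column has the form
\begin{equation}\label{eq:active}
X_j=\rho_jZ+(1-\rho_j^2)^{1/2}G_j,\qquad \rho_j=\beta_j/\sigma,
\end{equation}
where $G_j\sim\gamma$ is independent of $(Z,Y)$ and of the inactive columns.
Unless stated otherwise, we label the observations so that $Z_1>\dots>Z_n$.

\subsection{Feature ranking by conditional utilities}

Up to an additive constant, the negative log-likelihood of a linear predictor
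$\eta\in\R^n$ is
\[
D(\eta)=\sum_{i=1}^nD_i(\eta_i),\qquad D_i(u)=e^u-Y_iu-Y_i+Y_i\log Y_i .
\]
Its infimum over $\R^n$ is zero. If $Y_i>0$, then
$D_i(u)=Y_i\varphi(u-\log Y_i)$, where $\varphi(u)=e^u-1-u$. We use the
elementary bounds
\begin{equation}\label{eq:elem}
e^u\le2D_i(u)+2Y_i,\qquad \varphi(u)\ge\tfrac13\min(u^2,|u|),\qquad
\varphi(u)\le u^2\ \text{ if }|u|\le1 .
\end{equation}
Also $ED(\eta^*)\le n$, because $D_i(\eta_i^*)\le(Y_i-\mu_i)^2/\mu_i$.

For a subspace $V$, let $D(V)=\inf_{\eta\in V}D(\eta)$. Let $V_\cM$ be the span
of $\one$ and $\{X_j:j\in\cM\}$. The \emph{conditional utility} and the
\emph{offset utility} of $j\notin\cM$ are
\[
L_j(\cM)=D(V_\cM+\R X_j),\qquad
\widetilde L_j(\cM)=\inf_{a,b}D(\hat\eta_\cM+a\one+bX_j),
\]
where $\hat\eta_\cM$ is the maximum likelihood fit in $V_\cM$. Smaller values
are better. For $\cM=\emptyset$ both reduce to the marginal utility used by
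SIS.

\subsection{Iterative feature selection}

Given a target size $d$, the procedure of Fan, Samworth and Wu (2008) starts
from $\cM_0=\emptyset$. At iteration $r$ it recruits the set $\cA_r$ of the
$k_r$ indices with the smallest $L_j(\cM_{r-1})$, where
$k_1=\lfloor2d/3\rfloor$ and $k_r=d-|\cM_{r-1}|$ for $r\ge2$. A penalized fit
then selects $\cM_r\subset\cM_{r-1}\cup\cA_r$. The procedure stops when
$|\cM_r|=d$ or $\cM_r=\cM_{r-1}$. We break ties by index.

\subsection{Utilities and convex cones}

Fix $(Z,Y)$ and a subspace $V\ni\one$. Define
\begin{gather*}
F(x)=\inf_{v\in V}D(x+v),\qquad U(x)=\inf_{b\in\R}F(bx),\\
K_t=\{x:F(bx)<t\text{ for some }b>0\}.
\end{gather*}
The function $F$ is finite and convex, and $U(x)\le D(V)$ is the conditional
utility of a column $x$. Let $t(V)=\sup\{t:\gamma(U<t)\le2p^{-2}\}$, so that
\begin{equation}\label{eq:null}
\gamma\{U<t(V)\}\le2p^{-2}.
\end{equation}
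The next lemma compares active and inactive columns without any expansion of
the likelihood.

\begin{lemma}\label{le:cone}
(a) Let $0<t\le D(V)$. Then $K_t$ is an open convex cone, invariant under
translation by $V$. The set $\{U<t\}$ is the disjoint union of $K_t$ and
$-K_t$, and $\gamma(U=t)=0$.

(b) Suppose that $\gamma(U<t_0)\le2p^{-2}$, and that $F(\sigma x)<t_0$ whenever
$\|x-Z\|\le\kappa$. Then, for $G\sim\gamma$ and $0<|\rho|\le1$,
\[
P\bigl\{U\bigl(\rho Z+(1-\rho^2)^{1/2}G\bigr)\ge t(V)\bigr\}
\le\bar\Phi\bigl(|\rho|\kappa-2\sqrt{\log p}\,\bigr).
\]
\end{lemma}

\begin{proof}
(a) The cone $K_t$ is generated by the nonempty open convex set $\{F<t\}$,
which omits $0$. This gives all but the last assertion.

Suppose that $U(x)=t<F(0)$. After a change of sign there are $b_m>0$ with
$F(b_mx)\to t$, and by continuity they stay away from zero. Choose $x_0$ with
$F(x_0)<t$. For each $\theta>0$, convexity gives $x+\theta x_0/b_m\in K_t$ for
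large $m$. Hence $x$ lies on the boundary of $K_t$, which is a null set.

For $t=F(0)$, note that the convex conjugate of $F$ is the restriction to
$V^\perp$ of the conjugate of $D$, which is strictly convex on its domain. So
$F$ has a unique subgradient at $0$ and is differentiable there. The gradient
is nonzero since $F(0)>\inf F$. Thus $U<t$ outside a hyperplane.

(b) We have $0<t_0\le t(V)\le D(V)$. By (a), $K=K_{t(V)}$ has measure exactly
$p^{-2}$, and it contains the ball of radius $\kappa$ about $Z$. As $U$ is
even, we may take $\rho>0$. If $G=x+\rho\kappa w$ with $x\in K$ and
$\|w\|\le1$, then
\[
\rho Z+(1-\rho^2)^{1/2}G
=(1-\rho^2)^{1/2}x+\rho\{Z+(1-\rho^2)^{1/2}\kappa w\}\in K .
\]
The Gaussian isoperimetric inequality (Borell, 1975) states that the
$r$-neighbourhood of a set of measure $\Phi(a)$ has measure at least
$\Phi(a+r)$. Apply it with $r=\rho\kappa$ and
$a=\Phi^{-1}(p^{-2})\ge-2\sqrt{\log p}$.
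\end{proof}

\section{Conditioning on inactive variables}

In this section $\cM$ is a fixed set of $k$ inactive indices. It could consist
of artificial Gaussian columns appended to the design.

\subsection{Many conditioning variables}\label{se:many}

\begin{theorem}\label{th:many}
There are absolute constants $c_0,C_0>0$ with the following property. Let
$k\le c_0n$ and $\rho=\min_{j\in\cA}|\beta_j|/\sigma$. If
\begin{equation}\label{eq:suff}
\sigma^2/\log^3(n/k)\to\infty\qquad\text{and}\qquad
k\rho^2\ge C_0\log p\,\log^2(n/k),
\end{equation}
then whp
\begin{equation}\label{eq:rank}
\max_{j\in\cA}L_j(\cM)<\min_{j\notin\cA\cup\cM}L_j(\cM).
\end{equation}
\end{theorem}

The proof uses two lemmas, which we give in the generality needed for selected
variables in Section~4. Let $\nu$ be $\gamma$ conditioned on a nonempty open
convex set $K$. Put $\ell=\log\{1/\gamma(K)\}$, and let
$\xi,\xi^1,\dots,\xi^k$ be independent with law $\nu$. We need four known
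facts.
\begin{description}
\item[(F1)] The law $\nu$ is a $1$-Lipschitz image of $\gamma$ (Caffarelli,
2000). Hence, under any product of such laws, a $1$-Lipschitz function $f$ has
variance at most one and satisfies $P(f-Ef\ge u)\le e^{-u^2/2}$ for $u\ge0$.
\item[(F2)] There is a coupling with $G\sim\gamma$ such that
$E\|\xi-G\|^2\le2\ell$ (Talagrand, 1996). In particular, $\|E\xi\|^2\le2\ell$.
\item[(F3)] There are absolute constants $c,q_0>0$ such that every linear $f$
with $Ef(\xi)^2=1$ satisfies $Ee^{c|f(\xi)|}\le2$ and
$P(|f(\xi)|\ge1/2)\ge q_0$. The first bound is Borell's (1974) lemma for
log-concave laws. The second follows by the Paley--Zygmund inequality.
\item[(F4)] Let $h=k^{-1/2}\sum_j\varepsilon_j\xi^j$, with independent random
signs $\varepsilon_j$. Suppose that $P(|\ip u\xi|\ge1/2)\ge q_0$ for all $u$ in
a set $H$, and that $E\sup_{u\in H}\ip uh\le q_0\sqrt k/32$. Then, with
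probability at least $1-e^{-q_0^2k/8}$, no element of $H$ is orthogonal to all
the $\xi^j$. This is a case of the small ball bound of Mendelson (2015), as
stated in Tropp (2015, Proposition~5.1).
\end{description}
Call $\nu$ \emph{regular} if $\ell\le k$ and $\sum_{i\ge4}(E\xi_i)^2\le1$. The
law $\gamma$ itself is regular. Let $\omega^2$ be the smallest eigenvalue of
$\Sigma=E\xi\xi^T$.

Assume that $3\log p\le k\le c_0n$ and that the first condition in
\eqref{eq:suff} holds. Put $c_1=(q_0/128)^2$, take $c_0\le c_1$, and define $z$
by $n\bar\Phi(z)=c_1k$. Then $4\le z^2\le4\log(n/k)$, so that
$(n/k)e^{-\sigma/z}\to0$. Set
\begin{gather*}
t_0=ke^{\sigma(z+2/z)},\qquad \Lambda=\sigma(z+3/z),\qquad T=\{i:Z_i>z\},\\
I=\{i\ge4:Y_i\ge10e^\Lambda\},\qquad J=\{i:Y_i>e^\Lambda/10\}.
\end{gather*}
For an absolute constant $c_2>0$, whp
\begin{equation}\label{eq:good}
\begin{gathered}
3\le|T|\le2c_1k,\qquad c_2k\le|I|\le|J|\le k,\\
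D(\eta^*)+e^{\sigma/z}\sum_{i\notin T}(\mu_i+Y_i)<t_0 .
\end{gathered}
\end{equation}
Indeed, the left side of the last inequality has mean at most
$n+2ne^{\beta_0+\sigma(z+1/z)}=o(t_0)$. That inequality gives
$|J\setminus T|\le10t_0e^{-\Lambda}=o(k)$. The remaining bounds concern
binomial counts. For $I$, use that $\bar\Phi(z+4/z)\ge c\bar\Phi(z)$, and that
$\mu_i/e^\Lambda\to\infty$ when $Z_i>z+4/z$.

In the next two lemmas we fix $(Z,Y)$ satisfying \eqref{eq:good}, assume that
$\nu$ is regular, and let $V$ be the span of $\one,\xi^1,\dots,\xi^k$.

\begin{lemma}\label{le:interp}
Put $R=\sqrt{c_1k}/z$ if $\nu=\gamma$, and $R=c\,\omega\sqrt k/\log n$
otherwise. With probability at least $1-e^{-ck}$, for every $x\in\R^n$ there is
$w\in x+V$ such that $w_T=0$ and $\|w\|_\infty\le\|x\|/R$. On this event,
$F(\sigma x)<t_0$ whenever $\|x-Z\|\le R/z$.
\end{lemma}

\begin{proof}
We apply (F4) to $H=\{u:u^T\Sigma u=1,\ \|u_{T^c}\|_1\le R/\omega\}$. Its first
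hypothesis holds by (F3). If $\nu=\gamma$, then $h\sim\gamma$, and for
$u\in H$,
\[
\ip uh\le\|h_T\|+zR+\Bigl\{\sum_i(|h_i|-z)_+^2\Bigr\}^{1/2}.
\]
Since $E(|h_i|-z)_+^2\le2\bar\Phi(z)$, the right side has mean at most
$4\sqrt{c_1k}=q_0\sqrt k/32$.

In general, write $h=\Sigma_{\cdot T}\Sigma_{TT}^{-1}h_T+h'$, so that $h'_T=0$.
As $\Sigma_{\cdot T}\Sigma_{TT}^{-1}\Sigma_{T\cdot}\preceq\Sigma$, for $u\in H$
we have
\[
\ip uh\le(h_T^T\Sigma_{TT}^{-1}h_T)^{1/2}+(R/\omega)\|h'\|_\infty .
\]
The first term has mean at most $|T|^{1/2}$. For $i\notin T$ we have
$h_i'=k^{-1/2}\sum_j\varepsilon_jf_i(\xi^j)$, where $f_i(\xi)$ is the residual
of $\xi_i$ after linear regression on $\xi_T$. By (F1) and regularity,
$Ef_i(\xi)^2\le E\xi_i^2\le2$. By (F3), $Ee^{c|h_i'|}\le C$, and so
$E\|h'\|_\infty\le C\log n$. Thus (F4) applies again, if the constant in $R$ is
small enough.

In both cases, with the stated probability, $\|u\|\le\|u_{T^c}\|_1/R$ for all
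$u\in V^\perp$. By the Hahn--Banach theorem, the functional $\ip x\cdot$ on
$V^\perp$ extends to a functional $\ip w\cdot$ on $\R^n$ with
$|\ip wu|\le\|x\|\,\|u_{T^c}\|_1/R$ for all $u$. This $w$ has the required
properties.

Finally, let $\|x-Z\|\le R/z$ and take the vector $w$ associated with $x-Z$.
Then $\|w\|_\infty\le1/z$, and by \eqref{eq:good},
\[
F(\sigma x)\le D(\eta^*+\sigma w)\le
D(\eta^*)+\sum_{i\notin T}(\mu_ie^{\sigma/z}+Y_i\sigma/z)<t_0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:badfit}
Let $G\sim\gamma$ be independent of the $\xi^j$. If $c_0$ is small enough, then
$P\{D(V+\R G)<t_0\}\le3e^{-k}$.
\end{lemma}

\begin{proof}
Let $\Xi$ consist of the last $n'=n-3$ rows of $(\xi^1,\dots,\xi^k,G)$.
Regularity gives $\|E\Xi\|\le\sqrt k$. Apply (F1) to $u^T\Xi b$, with $u$ and
$b$ ranging over $1/4$-nets of the unit spheres. This gives an absolute
constant $C_1\ge1$ such that each of the bounds
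\[
\|\Xi_I\|\le C_1\sqrt k,\qquad \|\Xi\|\le C_1\sqrt{n'}
\]
fails with probability at most $e^{-k}$. Here $\Xi_I$ consists of the rows in
$I$. Fix $q>0$ with $q^2c_2/2>C_1^2$.

Let $\psi(u)=\min\{1,(u-q)_+\}$, let $a=E\psi(N(0,1))>0$, and for a unit vector
$b$ put $\Psi_b=n'^{-1}\sum_i\psi((\Xi b)_i)$. Couple the columns
independently, as in (F2), with those of a standard Gaussian matrix $\Gamma$.
Then
\[
E\|(\Xi-\Gamma)b\|^2\le2\ell+\|(E\Xi)b\|^2\le3k,
\]
so $E\Psi_b\ge a-(3k/n')^{1/2}\ge3a/4$ for small $c_0$. By (F1),
$P(\Psi_b<a/2)\le e^{-n'a^2/32}$. The unit sphere has an $a/(4C_1)$-net with at
most $(12C_1/a)^{k+1}$ points, and $b\mapsto\Psi_b$ is $C_1$-Lipschitz under
the second bound above. For small $c_0$, outside a further event of probability
$e^{-k}$, we obtain $\inf_b\Psi_b\ge a/4>2k/n'$. Thus for every unit $b$, more
than $2k$ entries of $\Xi b$ exceed $q$.

Now suppose that $\eta\in V+\R G$ and $D(\eta)<t_0$. Put
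$B=\{i\ge4:\eta_i>\Lambda\}$. If $i\in B\setminus J$ or $i\in I\setminus B$,
then $D_i(\eta_i)\ge D_i(\Lambda)\ge e^\Lambda/2$. There are at most
$2t_0e^{-\Lambda}=o(k)$ such indices. Hence $|B|\le2k$ and
$|B\cap I|\ge c_2k/2$. In particular $\eta$ is not constant, so
$B=\{i:(\Xi b)_i>\tau\}$ for some unit $b$ and some $\tau$. Since $|B|\le2k$,
we must have $\tau>q$. Then $\|\Xi_Ib\|^2\ge q^2c_2k/2>C_1^2k$, a
contradiction.
\end{proof}

By Lemma~\ref{le:badfit} and Markov's inequality, $\gamma(U<t_0)\le2p^{-2}$
except with probability $2p^2e^{-k}\to0$. Together with Lemma~\ref{le:interp},
this shows that
\begin{equation}\label{eq:key}
\text{whp the hypotheses of Lemma~\ref{le:cone}(b) hold with }\kappa=R/z .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Take $\nu=\gamma$ and $V=V_\cM$. For large $C_0$, condition \eqref{eq:suff}
gives $k\ge3\log p$ and $\rho\kappa=\rho\sqrt{c_1k}/z^2\ge4\sqrt{\log p}$.
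Condition on $(Z,Y)$ and the columns in $\cM$, on the event in \eqref{eq:key}.
By \eqref{eq:active} and Lemma~\ref{le:cone}(b), an active index has
$L_j(\cM)\ge t(V)$ with probability at most $p^{-2}$. By \eqref{eq:null}, an
inactive index outside $\cM$ has $L_j(\cM)<t(V)$ with probability at most
$2p^{-2}$. A union bound gives \eqref{eq:rank}.
\end{proof}

Theorem~\ref{th:many} places no upper bound on $\sigma$. With
$k=\lfloor c_0n\rfloor$ it requires only that $\sigma\to\infty$ and
$n\ge C\rho^{-2}\log p$. For coefficients of comparable size this is
$n\ge Cs\log p$, and $p$ may grow exponentially in a power of $n$.

\subsection{Few conditioning variables}

We now show that the inactive variables are needed. The rest of the paper uses
the following condition.
\begin{description}
\item[(A1)] For constants $0<\epsilon<1/2$ and $0<\beta_-\le\beta_+$, we have
$\beta_-\le|\beta_j|\le\beta_+$ for all $j\in\cA$, and
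\[
n^\epsilon\le s\le n^{1-\epsilon},\qquad n^2\le p\le n^{1/\epsilon}.
\]
\end{description}

\begin{theorem}\label{th:few}
Assume {\bf (A1)}, and let $k=o(s)$, possibly $k=0$. Then whp at least $n$
inactive indices outside $\cM$ have a smaller utility $L_j(\cM)$ than every
active index.
\end{theorem}

Call a quantity \emph{negligible} if it is $O(n^{-a})$ for every fixed $a$. Put
$\delta=1/\log n$ and $\zeta=e^{-\sigma\delta/2}$; the latter is negligible. We
work on an event $\mathcal E$, of probability tending to one, on which:
\begin{itemize}
\item $\max_i|Z_i|\le2\sqrt{\log n}$, and $Z_i-Z_{i+1}\ge\delta$ for $i\le3$;
\item at least $n/7$ of the $Z_i$ exceed $1$, and at least $n/50$ exceed $2$;
\item $\mu_i/2\le Y_i\le2\mu_i$ if $Z_i>1$, and $Y_i\le2e^{\beta_0+\sigma}$
otherwise;
\item $D(\eta^*)\le n^2$, and some $Y_i$ is zero.
\end{itemize}
The first item holds because the top Gaussian spacings are of order
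$(\log n)^{-1/2}$, and the third by Chebyshev's inequality. Almost surely all
square submatrices of $(\one,\mathbf X)$ are nonsingular. Hence, on
$\mathcal E$, the fit $\hat\eta_\cM$ exists whenever $|\cM|\le n/8$.

The first lemma says that utilities do not cluster, and the second that they
hardly depend on the smaller counts.

\begin{lemma}\label{le:anti}
Let $D$ attain its minimum on $V\ni\one$. Suppose that, for some set $T$,
\begin{itemize}
\item[(i)] every coset $x+V$ contains a vector $w$ with $w_T=0$ and
$\|w\|_\infty\le n^{O(1)}\|x\|$;
\item[(ii)] $\sum_{i\notin T}Y_i\le n^{O(1)}D(V)$.
\end{itemize}
Then $\gamma\{t\le U<(1+\zeta)t\}$ is negligible, uniformly in $t\ge2n^2$ and
in $V$.
\end{lemma}

\begin{proof}
We may assume that $t\le D_0=D(V)$, and discard the negligible set where
$\|x\|>n$. Let $\hat\eta$ be the minimizer, $\hat\mu_i=e^{\hat\eta_i}$ and
$r=Y-\hat\mu\in V^\perp$. Convexity gives $F(x)\ge D_0-\ip rx$. Since
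$F(\sigma Z)\le n^2\le t/2$, it follows that $\|r\|\ge n^{-O(1)}D_0$. By
\eqref{eq:elem} and (ii), $\sum_{i\notin T}(\hat\mu_i+Y_i)\le n^{O(1)}D_0$. As
$\ip rx=\ip rw$, assumption (i) gives $\|r\|\le n^{O(1)}D_0$. For negligible
$b$ it also gives
\[
F(bx)\le D(\hat\eta+bw)=D_0-b\ip rx+\sum_{i\notin T}\hat\mu_i\varphi(bw_i)
\le D_0-b\ip rx+n^{O(1)}b^2D_0 .
\]
Outside a set of measure $\zeta^{1/8}$ we have $|\ip rx|\ge\zeta^{1/8}\|r\|$.
There the choice $b=\pm\zeta^{1/4}$ yields $U(x)<(1-2\sqrt\zeta)D_0$. This
settles the case $t\ge(1-2\sqrt\zeta)D_0$.

Otherwise $(1+\zeta)t\le(1-\sqrt\zeta)D_0$. Suppose that $F(bx)<(1+\zeta)t$
with $b>0$. Then $b\ip rx\ge\sqrt\zeta D_0$, so $b\ge n^{-O(1)}\sqrt\zeta$.
Moreover,
\[
F\Bigl(\frac{bx+2\zeta\sigma Z}{1+2\zeta}\Bigr)
<\frac{(1+\zeta)t+\zeta t}{1+2\zeta}=t .
\]
Since $Z\in K_t$, we obtain $x+\theta Z\in K_t$ for a number
$\theta=n^{O(1)}\sqrt\zeta$ that does not depend on $x$. Translation by
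$\theta Z$ changes Gaussian measure by at most $\|\theta Z\|$. Hence
$\gamma(K_{(1+\zeta)t})-\gamma(K_t)$ is negligible.
\end{proof}

\begin{lemma}\label{le:censor}
Let $V=V_\cM$ with $0\le k\le n/100$. Let $S$ be a set of observations such
that $Z_i\le Z_{k+3}-\delta$ for $i\notin S$. Define $D'$ like $D$, with $Y_i$
replaced by zero for $i\notin S$. There is a set $\cB\subset\R^n$, determined
by the columns in $\cM$ and by $Y_1,\dots,Y_{k+3}$, such that whp
$\gamma(\cB)\le p^{-4}$ and
\[
D(\eta)\ge e^\sigma,\quad |\log\{D'(\eta)/D(\eta)\}|\le\zeta/3
\qquad\text{for all }x\notin\cB,\ \eta\in V+\R x .
\]
Moreover, whp $V$ satisfies the hypotheses of Lemma~\ref{le:anti}.
\end{lemma}

\begin{proof}
The smallest singular value of an $m\times m$ standard Gaussian matrix is below
$u$ with probability at most $m^{3/2}u$. Indeed, some column must then be
within $u\sqrt m$ of the span of the others.

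Let $\Xi$ have the columns $X_j$, $j\in\cM$, and $x$, and let $\Xi_0$ consist
of its first $k+3$ rows. Let $Q$ have $k+1$ orthonormal rows in $\R^{k+3}$, all
orthogonal to $\one$ and to $(\log Y_i)_{i\le k+3}$. Let $\cB$ be the set of
$x$ for which $\|\Xi\|>n$, or $Q\Xi_0$ has a singular value below $p^{-6}$.
Then $E\gamma(\cB)\le2p^{-5}$, so whp $\gamma(\cB)\le p^{-4}$.

Take $x\notin\cB$ and $\eta=a\one+\Xi b$, and put
$f=\max_{i\le k+3}|\eta_i-\log Y_i|$. Applying $Q$ gives $\|b\|\le n^{O(1)}f$,
and hence $\max_i|\eta_i-\eta_1|\le n^{O(1)}f$. Since $\log(Y_1/Y_2)\ge1$ and
$\log Y_1\le n$, we obtain $f\ge n^{-O(1)}$ and
$\|\eta\|_\infty\le n^{O(1)}f$. By \eqref{eq:elem},
$D(\eta)\ge n^{-O(1)}f\mu_{k+3}\ge e^\sigma$. On the other hand,
\[
|D(\eta)-D'(\eta)|\le\sum_{i\notin S}Y_i(|\eta_i|+1+n)
\le n^{O(1)}f\mu_{k+3}e^{-\sigma\delta}.
\]
This proves the displayed claims.

For the last assertion take $T=\{1,\dots,k+1\}$. Restrict the columns in $\cM$
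to $T$ and project them orthogonally to $\one$. The result is a $k\times k$
standard Gaussian matrix, whose inverse whp has norm $n^{O(1)}$. This gives
(i). The preceding argument, with $x$ omitted and $k+2$ rows, gives
$D(V)\ge n^{-O(1)}\mu_{k+2}$ whp. This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Put $m=\{(k+1)s\}^{1/2}$, define $z_*$ by $n\bar\Phi(z_*)=m$, and let
$S=\{i:Z_i>z_*\}$. We have $\bar\Phi(z_*+\delta)\sim\bar\Phi(z_*)$ and
$m/(k+1)\to\infty$. Hence whp $Z_{k+3}>z_*+\delta$, and Lemma~\ref{le:censor}
applies.

Let $U'$ be the utility computed from $D'$, and put
\[
t'=\sup\{u:\gamma(U'<u)\le3n/p\},\qquad t=t'e^{-\zeta/3},\qquad
W=\{U'<t'\}\cup\cB .
\]
Then $\gamma(W)\le4n/p$, and $U\ge t$ outside $W$. The set
$\{U'\le t'\}\setminus\cB$ has measure at least $3n/p-p^{-4}$, and on it
$e^\sigma\le U<(1+\zeta)t$. By Lemma~\ref{le:anti}, $\gamma(U<t)\ge2n/p$. So
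whp at least $n$ inactive columns outside $\cM$ have utility below $t$. It
remains to show that whp no active column lies in $W$.

Return to the original labels of the observations. The set $W$ is determined by
the $\sigma$-field $\mathcal G$ generated by $S$, by $(Z_i,Y_i)_{i\in S}$ and
by the columns in $\cM$. Replace $W$ by the empty set if it is undefined or has
measure above $4n/p$.

Let $S'$ be an independent copy of $S$. Put $Z_i'=Z_i$ outside $S\cup S'$. On
$S'$, draw $Z_i'$ afresh from $N(0,1)$ conditioned to exceed $z_*$. On
$S\setminus S'$, draw it from $N(0,1)$ conditioned not to exceed $z_*$. Then
$Z'\sim\gamma$ given $\mathcal G$, and the event
$\Omega=\{\|Z-Z'\|^2\le48m\log n\}$ holds whp.

For $j\in\cA$, the vector $X_j'=\rho_jZ'+(1-\rho_j^2)^{1/2}G_j$ also has law
$\gamma$ given $\mathcal G$, so $P(X_j'\in W)\le4n/p$. We recover $X_j$ from
$X_j'$ by shifting $G_j$ by $v=\rho_j(1-\rho_j^2)^{-1/2}(Z-Z')$. On $\Omega$ we
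have $\|v\|^2\le C(m/s)\log n=o(\log n)$. For any Borel set $B$ and
$0<\alpha<1$, H\"older's inequality gives
\[
\gamma(B-v)\le\gamma(B)^{1-\alpha}e^{\|v\|^2/(2\alpha)} .
\]
Apply this with $\alpha=\epsilon/2$, conditionally on $\mathcal G$, $Z$ and
$Z'$, and then use Jensen's inequality. We find
\[
P(X_j\in W,\ \Omega)\le(4n/p)^{1-\epsilon/2}n^{o(1)}
\le n^{-1+\epsilon/2+o(1)} .
\]
Summing over the $s\le n^{1-\epsilon}$ active indices finishes the proof.
\end{proof}

Under {\bf (A1)}, the two theorems place the required number of inactive
variables between the orders $s$ and $s\log^3n$, whatever power of $s$ the
sample size may be. In this sense the effective sample size of the screening
step is $k$.

They also give a two-step procedure that is valid throughout {\bf (A1)}.
Recruit $\lfloor n/\log n\rfloor$ variables by SIS on one half of the sample,
and compute conditional utilities on the other half. By Theorem~\ref{th:few}
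the first step whp recruits only inactive variables. By Theorem~\ref{th:many}
the second then ranks all active variables first.

\section{Sure screening at the second iteration}

Without sample splitting, the conditioning variables have been chosen for their
agreement with the largest counts. We show that this selection preserves the
properties used in Section~\ref{se:many}.

\subsection{Refitted utilities}

We impose the following condition on the penalized fits.
\begin{description}
\item[(A2)] There is a constant $a_0$ such that the penalized fit on a set
$\mathcal S$ selects a subset $\mathcal S'$ with
$D(V_{\mathcal S'})\le D(V_{\mathcal S})+n^{a_0}$.
\end{description}
The SCAD penalty of Fan and Li (2001) takes values between $0$ and a constant
multiple of $\lambda^2$. Hence its global minimizer satisfies {\bf (A2)} for
every, possibly data-dependent, $\lambda\le n^{O(1)}$. So does the fit chosen
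by BIC from any grid containing such a value, and so does the rule that deletes
nothing.

\begin{theorem}\label{th:isis}
Assume {\bf (A1)}, {\bf (A2)} and $p\le n^{4-\epsilon}$. Let $d=o(n)$ and
$d=n^{1-o(1)}$, for instance $d=\lfloor n/\log n\rfloor$. Then whp:
\begin{itemize}
\item[(a)] $\cA_1$ contains no active index, and $\cM_1=\cA_1$;
\item[(b)] the ranking \eqref{eq:rank} holds with $\cM=\cM_1$;
\item[(c)] $\cA\subset\cM_r$ for $r=2$ and at every later iteration.
\end{itemize}
\end{theorem}

\begin{proof}
Put $k=k_1$, and let $\cM^0$ consist of the $k$ inactive indices with the
smallest marginal utilities. By Theorem~\ref{th:few} with an empty conditioning
set, whp $\cA_1=\cM^0$. We condition on $(Z,Y)$, assuming $\mathcal E$ and
\eqref{eq:good}, the latter for both $k$ and $k-1$. In Steps 1--3, $U$ and
$K_t$ refer to $V=\R\one$.

\medskip\noindent\emph{Step 1: a small cone that contains a ball.}
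Put $t_1=Y_3\sigma\delta^2$. For $i\le3$ let
$y_i=\sigma^{-1}\log Y_i=Z_i+O(1/\sigma)$. If $D(\sigma u)<t_1$, then
\eqref{eq:elem} gives
\[
|u_1-y_1|,\ |u_2-y_2|=o(1/\sigma),\qquad |u_3-y_3|\le3\delta^2,\qquad
\max_{i\ge4}u_i\le y_3+\delta^2 .
\]
In particular $u_1-u_2\ge\delta/2$, so $t_1\le D(\R\one)$. Taking
$u=a\one+bx$ with $b>0$, we see that every $x\in K_{t_1}$ satisfies
\[
x_1>x_2>x_3\ge\max_{i\ge4}x_i-8\delta(x_1-x_2).
\]
Outside a set of measure $O(n^{-4})$ we have $x_1-x_2\le4\sqrt{\log n}$ and
$\max_{i\ge4}x_i\ge(1-o(1))\sqrt{2\log n}$. Then $x_1,x_2,x_3$ all exceed
$(1-o(1))\sqrt{2\log n}$. Therefore $\gamma(K_{t_1})\le n^{-3+o(1)}$.

Let $u^0=(y_1,\,y_2,\,y_3-\delta^2/2,\,y_3-1,\dots,y_3-1)^T$. We claim that
\begin{equation}\label{eq:fit}
u_1=y_1,\quad u_2=y_2,\quad\|u-u^0\|_\infty\le\delta^2/4
\quad\Longrightarrow\quad D(\sigma u)<t_1 .
\end{equation}
The first two terms of $D$ vanish. The third is at most $3t_1/4$, since
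$\varphi(-v)\le v$ for $v\ge0$. Each other term is at most
$e^{\sigma u_i}+Y_i\log Y_i$, a negligible multiple of $Y_3$. This proves
\eqref{eq:fit}.

Put $x^0=u^0-(y_3-1)\one$, so that $\|x^0\|\le\log n$. Let
$\|x-x^0\|\le\delta^5$. The vector $u=a\one+bx$ with $u_1=y_1$ and $u_2=y_2$
has $b=1+O(\delta^4)$, and satisfies the premise of \eqref{eq:fit}. Hence
$K_{t_1}$ contains the ball of radius $\delta^5$ about $x^0$.

\medskip\noindent\emph{Step 2: the recruited columns have a regular law.}
Let $\tau$ be the $(k+1)$th smallest marginal utility of an inactive variable.
By Step~1, $p\gamma(U<t_1)\le n^{1-\epsilon+o(1)}=o(k)$. By
Lemma~\ref{le:cone}(a), $U$ has no positive atom. So whp $\tau>t_1$ and
$k/(4p)\le\gamma(K_\tau)\le k/p$. Given such a $\tau$ and the set $\cM^0$, the
columns in $\cM^0$ are independent with law $\gamma(\cdot\mid U<\tau)$. After
changes of sign, which preserve their span, they have law
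$\nu=\gamma(\cdot\mid K_\tau)$, with $\ell\le4\log n$.

Apply Lemma~\ref{le:censor} with an empty conditioning set and $S=\{1,2,3\}$.
The set $K'_\tau$ defined from $D'$ is invariant under permutations of the
coordinates $i\ge4$. Put $t=\tau e^{-\zeta/3}$. Then $(1+\zeta)t\le D(\R\one)$,
since otherwise Lemma~\ref{le:anti} would make $\gamma(U\ge\tau)$ negligible.
The symmetric difference of $K_\tau$ and $K_\tau'$ lies in
$\cB\cup(K_{(1+\zeta)t}\setminus K_t)$, which has measure at most $2p^{-4}$ by
Lemma~\ref{le:anti}. For $\xi\sim\nu$ and $i,i'\ge4$, the Cauchy--Schwarz
inequality now gives
\[
|E\xi_i-E\xi_{i'}|\le2p^{-2}/\gamma(K_\tau)\le n^{-2}.
\]
Since $K_\tau$ is invariant under translation by $\R\one$, we have
$\sum_iE\xi_i=0$. By (F2), $|E\xi_i|\le\sqrt{2\ell}$ for $i\le3$. Hence
$E\xi_i=O(\sqrt{\log n}/n)$ for $i\ge4$, and $\nu$ is regular.

\medskip\noindent\emph{Step 3: a lower bound on $\omega$.}
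Let $v=\delta^2x^0$, so that $\|v\|\le\delta$. By Step~1, each point of
$K_\tau+v$ is the centre of a ball of radius $\delta^7$ contained in $K_\tau$.
By Jensen's inequality and (F2),
\[
\nu(K_\tau+v)=E\exp\{-\ip v\xi-\|v\|^2/2\}\ge1/2 .
\]
Fix a unit vector $u$. Given the component of $\xi$ orthogonal to $u$, the
variable $\ip u\xi$ is standard normal restricted to an interval. With
probability at least $1/2$, this interval has length at least $2\delta^7$. Such
an interval either avoids $[-1,1]$, or carries a conditional density bounded by
$C\delta^{-7}$. In both cases the conditional second moment is at least
$c\delta^{14}$. Thus $\omega\ge c\delta^7$.

\medskip\noindent\emph{Step 4: the second ranking.}
Now let $V=V_{\cM^0}$. By Steps 2 and~3, \eqref{eq:key} holds with
$\kappa=n^{1/2-o(1)}$. For $j\in\cA$ this gives
$|\rho_j|\kappa\ge n^{\epsilon/2-o(1)}$. Since $G_j$ is independent of the
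inactive columns, Lemma~\ref{le:cone}(b) shows that whp $L_j(\cM^0)<t(V)$ for
all $j\in\cA$.

If $j$ is inactive and $j\notin\cM^0$, then $\cM^0$ equals the set of the best
$k$ inactive indices other than $j$. That set and its columns are independent
of $X_j$. By \eqref{eq:null},
$P\{j\notin\cM^0,\ L_j(\cM^0)<t(V)\}\le2p^{-2}$. A union bound proves
\eqref{eq:rank} for $\cM^0$.

\medskip\noindent\emph{Step 5: the first penalized fit deletes nothing.}
Fix $j\in\cM^0$, and let $V'=V_{\cM^0\setminus\{j\}}$. Apply
Lemmas~\ref{le:interp} and~\ref{le:badfit} with $k-1$ in place of $k$. Outside
an event of negligible probability, $D(V')\ge t_0\ge e^\sigma$ and $V'$
satisfies the hypotheses of Lemma~\ref{le:anti}. If $j$ were deleted,
{\bf (A2)} would give $D(V'+\R X_j)\ge D(V')-n^{a_0}$. By Lemma~\ref{le:anti}
with $t=D(V')-n^{a_0}$, the columns with this property have negligible Gaussian
measure. Given $V'$, the column $X_j$ has density at most $4p$ with respect to
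$\gamma$. A union bound over $j$ gives $\cM_1=\cA_1$ whp.

This proves (a) and (b). Since $0<|\cM_1|<d$, a second iteration takes place.
It recruits $k_2\ge d/3\ge s$ variables, so $\cA\subset\cA_2$.

\medskip\noindent\emph{Step 6: active variables are never deleted.}
If $\mathcal S\supset\cA$, then $D(V_{\mathcal S})\le n^2$. By {\bf (A2)}, it
is enough to show that whp $D(V_\cM)\ge e^{\sigma/2}$ for all
$\cM\not\supset\cA$ with $|\cM|\le d$.

Suppose that $\eta\in V_\cM$, $D(\eta)<e^{\sigma/2}$ and $j\in\cA\setminus\cM$.
On the set $B=\{i:Z_i>1\}$, both $\eta_i$ and $\eta_i^*$ are within
$O(e^{-\sigma/4})$ of $\log Y_i$. So on the rows in $B$, the column $X_j$ is
within distance $e^{-\sigma/5}$ of $V_{(\cM\cup\cA)\setminus\{j\}}$. Consider
this event unconditionally and in the original labels, for fixed $\cM$, $j$ and
$B$ with $|B|\ge n/7$. The squared distance is chi-squared with at least $n/8$
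degrees of freedom, so the event has probability at most $e^{-\sigma n/40}$.
There are at most $2^np^{d+2}$ triples $(B,\cM,j)$. A union bound gives (c).
\end{proof}

Theorem~\ref{th:isis} applies when $n=s^{1+\alpha}$ for any fixed $\alpha>0$,
whereas by Theorem~\ref{th:few} SIS fails for every $\alpha$. The restriction
$p\le n^{4-\epsilon}$ enters only to ensure that $\tau>t_1$. It prevents the
recruited columns from fitting the three largest counts almost exactly, which
could make $\omega$ small. We do not know the largest exponent for which the
theorem holds.

\subsection{Offset utilities}

The gain in Theorem~\ref{th:isis} comes from refitting the inactive variables
for each candidate. It is lost when their coefficients are held fixed.

\begin{theorem}\label{th:offset}
Assume the conditions of Theorem~\ref{th:isis} and $p\ge n^{5/2}$. Then whp the
following holds simultaneously for all $\cM\supset\cA_1$ with $|\cM|\le n/8$.
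At least $n$ inactive indices outside $\cM$ have a smaller offset utility
$\widetilde L_j(\cM)$ than every active index outside $\cM$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, and write $\Delta(x)=x_2-x_1$. Let
$\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. The following
hold whp, and none of them involves $\cM$.
\begin{itemize}
\item[(i)] $D(V_{\cA_1})<t_1$. To see this, apply Lemma~\ref{le:interp} to
$x^0$. The resulting vector $u^0-w\in V_{\cA_1}$ satisfies the premise of
\eqref{eq:fit}.
\item[(ii)] All columns have $\|X_j\|\le2\sqrt n$ and
$|\Delta(X_j)|\ge p^{-2}$. All active columns have $|\Delta(X_j)|\ge\delta/s$.
These are union bounds.
\item[(iii)] Some $j\in\cA_1$ has $|\Delta(X_j)|\ge\omega/2=n^{-o(1)}$. This
follows from (F3).
\item[(iv)] The set $\mathcal N$ of inactive indices with
$|\Delta(X_j)|\le n^{-3/2}\log n$ has at least $(n\log n)/3$ elements. For
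every unit $u\perp\mathbf e_2-\mathbf e_1$, at least half of them have
$|\ip u{X_j}|\ge1/2$.
\end{itemize}
The first part of (iv) is a binomial estimate. For the second, the projections
of these columns orthogonal to $\mathbf e_2-\mathbf e_1$ are independent
standard Gaussian vectors. The sets $\{x:|\ip ux|\ge1/2\}$ have measure above
$0.6$ and form a class of Vapnik--Chervonenkis dimension
$O(n)=o(|\mathcal N|)$. The uniform law of large numbers therefore applies.

Fix $\cM$, and put $\hat\mu=\exp(\hat\eta_\cM)$ and $r=Y-\hat\mu\perp V_\cM$.
By (i) and \eqref{eq:elem}, $\hat\mu_i/Y_i\to1$ for $i=1,2$, and
$\sum_{i\ge3}(\hat\mu_i+Y_i)$ is a negligible multiple of $\hat\mu_2$. Write
$r=\theta(\mathbf e_2-\mathbf e_1)+r_\perp$, with
$r_\perp\perp\mathbf e_2-\mathbf e_1$. Then $r_\perp\ne0$, because some
$Y_i=0$. Since $r\perp\one$, we have $\|r_\perp\|\le2\sum_{i\ge3}|r_i|$, a
negligible multiple of $\hat\mu_2$. Define
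\[
h(x)=\frac{\ip rx}{\Delta(x)}=\theta+\frac{\ip{r_\perp}x}{\Delta(x)} .
\]
As $h$ vanishes on the columns in $\cM$, (iii) gives
$|\theta|\le n^{1/2+o(1)}\|r_\perp\|$. By (ii), $h(X_j)/\hat\mu_2$ is
negligible for all $j$.

For $x=X_j$, the improvement $g_j=D(\hat\eta_\cM)-\widetilde L_j(\cM)$ equals
\[
\sup_{f=a\one+bx}\Bigl\{(f_2-f_1)h(x)-\sum_i\hat\mu_i\varphi(f_i)\Bigr\}.
\]
For an upper bound, keep only the terms $i=1,2$ of the sum, and use
\eqref{eq:elem} and $\hat\mu_1\ge\hat\mu_2$. For a lower bound, take $f_1=0$
and $f_2=h(x)/(4\hat\mu_2)$. Then $\|f\|_\infty\le4\sqrt n\,p^2|f_2|\le1$, and
the sum is at most $2\hat\mu_2f_2^2$. We obtain
\[
\frac{h(X_j)^2}{8\hat\mu_2}\le g_j\le\frac{2h(X_j)^2}{\hat\mu_2}.
\]
By (ii), every active column has
$|h(X_j)|\le n^{3/2-\epsilon+o(1)}\|r_\perp\|$. By (iv) with
$u=r_\perp/\|r_\perp\|$, at least $n$ inactive columns have
$|h(X_j)|\ge n^{3/2-o(1)}\|r_\perp\|$. These lie outside $\cM$, and each has a
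larger improvement than every active column.
\end{proof}

Thus the offset version, run without further deletions and with any batch
sizes, recruits no active variable until its model has more than $n/8$
variables. It favours features that happen to take nearly equal values at the
two largest counts. For $n^{5/2}\le p\le n^{4-\epsilon}$, the two versions of
ISIS start from the same set of inactive variables. At the next iteration the
refitted version recruits every active variable, and the offset version
recruits none.

\end{document}
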